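\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\cE}{\mathcal{E}}
\renewcommand{\hat}{\widehat}

\title{Measures of multivalued functional dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterjee's rank correlation tends to 0 exactly when $X$ and $Y$ are independent, and to 1 exactly when $Y$ is a function of $X$. On a noiseless circle it tends to $1/4$. Bickel (2022) reads its limit as a parameter of two conditionally independent replicates of $Y$. We ask what $k+1$ replicates can identify. For continuous marginals, we show that multiplying the gaps between $k+1$ adjacent ranks gives a coefficient whose limit lies in $[0,1]$, is 0 iff $X$ and $Y$ are independent, and is 1 iff $Y$ takes at most $k$ values given $X$. The case $k=1$ is Chatterjee's, and no parameter of only $k$ replicates has the last property. For $k\ge2$ the behaviour at 0 does not follow from Jensen's inequality. It comes from a sharp bound on expected products of spacings. We also prove consistency and asymptotic normality without smoothness conditions, and estimate the number of branches of a curve from ranks.
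\end{abstract}

\section{Introduction}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be a sample from a distribution $F$ with continuous marginals $F_1,F_2$. Arrange the pairs by increasing $X$, and let $r_i$ be the rank of the $i$th $Y$ in this arrangement. Chatterjee (2021) showed that
\begin{equation}\label{eq:cha}
\hat C_n=1-\frac{3\sum_{i=1}^{n-1}|r_{i+1}-r_i|}{n^2-1}
\end{equation}
converges a.s.\ to the parameter of Dette, Siburg and Stoimenov (2013),
\begin{equation}\label{eq:C}
C=1-\frac{\int E\,\Var(1(Y\le t)\mid X)\,dF_2(t)}{\int \Var(1(Y\le t))\,dF_2(t)} .
\end{equation}
Much of the appeal of $C$ comes from three facts.
\begin{enumerate}[label=\Alph*)]
\item It takes its values in $[0,1]$.
\item It is 0 iff the hypothesis $H$ of independence of $X$ and $Y$ holds.
\item It is 1 iff $Y$ is a.s.\ a measurable function of $X$.
\end{enumerate}

Many noiseless relations are not graphs of functions. Circles, crossing lines and hysteresis loops are examples. Call $Y$ a \emph{$k$-valued function} of $X$ if $Y\in\{h_1(X),\dots,h_k(X)\}$ a.s.\ for some measurable $h_1,\dots,h_k$, not necessarily distinct. For the uniform law on a circle $Y$ is 2-valued, and $C$ is only $1/4$. The maximal correlation $R$ of R\'enyi (1959) is 1 on the circle, but it is also 1 for the uniform law on $[0,\frac12]^2\cup[\frac12,1]^2$. The coverage correlation of Yang, Azadkia and Wang (2025) tends to 1 iff the copula is singular. It therefore recognizes curves, but does not distinguish two branches from one, or from uncountably many.

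Bickel (2022, Sections 2.4 and 3.4) approaches statistics of adjacent ranks through \emph{replicates} $Y^{(0)},Y^{(1)},\dots$, which given $X$ are i.i.d.\ with the conditional law of $Y$. The $Y$'s belonging to neighbouring $X$'s stand in for them, and
\[
C=1-3E|F_2(Y^{(0)})-F_2(Y^{(1)})| .
\]
He sets this up for any number of replicates, but the parameters he builds from it use two. The law of two replicates also determines $R$ and the measures of Deb, Ghosal and Sen (2020), Fuchs (2024) and Limbach (2026). Lin and Han (2023) and Ngou et al.\ (2026) use more neighbours, but their target is still $C$. This leaves the question of whether a third replicate identifies anything that two do not.

In this paper we show that each further replicate identifies exactly one further branch. For numbers $v_0,\dots,v_k$ with ordered values $v_{(0)}\le\dots\le v_{(k)}$, let
\[
g(v_0,\dots,v_k)=\prod_{j=1}^k\big(v_{(j)}-v_{(j-1)}\big),\qquad c_k=\frac{(2k+1)!}{(k+1)!},
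\]
and define, for $n>k$,
\begin{equation}\label{eq:stat}
\hat C_{n,k}=1-\frac{c_k\sum_{i=1}^{n-k}g(r_i,\dots,r_{i+k})}{(n-k)\,(n+1)(n+2)\cdots(n+k)} .
\end{equation}
For $k=1$ this is exactly \eqref{eq:cha}. For each fixed $k$ it takes $O(n\log n)$ operations. We prove that it converges a.s.\ to a parameter $C_k$ which has properties A, B and
\begin{enumerate}[label=C$_k$)]
\item It is 1 iff $Y$ is a $k$-valued function of $X$.
\end{enumerate}
We know of no earlier coefficient with these three properties for any $k\ge2$.

Property C$_k$ is the easy one. The idea behind it, that a product of differences of $k+1$ observations detects a support of at most $k$ points, is familiar from moment determinants (Lindsay, 1989). The difficulty is in A and B. For $k=1$ they express the concavity of the variance, and we shall see that no such concavity is possible when $k\ge2$.

In Section 2 we obtain A and B from a sharp inequality for spacings, and show that $C_k/C$ is bounded above and below. In Section 3 we prove C$_k$, relate $1-C_k$ to the errors of predicting $Y$ by short lists, show that $k$ replicates are not enough, and treat estimation. Section 4 concerns the null distribution and local power.

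\section{Independence}

\subsection{Definitions}

Throughout, $k\ge1$ is fixed and $K$ denotes positive constants that depend only on $k$. Until Section 3.4 we need only that $F_2$ is continuous, and $X$ may take values in any measurable space.

Let $V=F_2(Y)$, which has the uniform law $\lambda$ on $[0,1]$, and let $\mu_X$ be the conditional law of $V$ given $X$. Put $V^{(j)}=F_2(Y^{(j)})$ and $\bV=(V^{(0)},\dots,V^{(k)})$. For a law $\mu$ on $\R$, and $Z_0,\dots,Z_k$ i.i.d.\ from $\mu$, let
\[
\varphi(\mu)=c_k\,E g(Z_0,\dots,Z_k).
\]
Our parameter is
\begin{equation}\label{eq:Ck}
C_k=1-c_kEg(\bV)=1-E\varphi(\mu_X).
\end{equation}
It is unchanged by strictly monotone transformations of $Y$ and depends on $X$ only through the $\sigma$-field it generates.

Let $S=\{0<t_1<\dots<t_k<1\}$ and
\[
\Pi(t)=t_1(t_2-t_1)\cdots(t_k-t_{k-1})(1-t_k).
\]
For $0\le t_1\le\dots\le t_k\le1$,
\begin{equation}\label{eq:det}
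\Pi(t)=\det\,[\,t_i\wedge t_j-t_it_j\,]_{i,j\le k},
\end{equation}
since differencing rows and columns gives the covariance matrix of a multinomial trial. We shall often use Dirichlet's integral: for integers $a_i\ge0$ and $N=j+a_0+\dots+a_j$,
\begin{equation}\label{eq:dir}
\int_{0<t_1<\dots<t_j<s}t_1^{a_0}(t_2-t_1)^{a_1}\cdots(s-t_j)^{a_j}\,dt=\frac{a_0!\cdots a_j!}{N!}\,s^N .
\end{equation}

\begin{lemma}\label{lem:dual}
Let $\mu$ be a law on $[0,1]$ with cdf $G$ and left continuous quantile function $Q$. Then
\begin{align}
\varphi(\mu)&=(2k+1)!\int_S\Pi\big(G(t_1),\dots,G(t_k)\big)\,dt\label{eq:I}\\
&=(2k+1)!\int_S\Pi(u)\,dQ(u_1)\cdots dQ(u_k).\label{eq:II}
\end{align}
Formula \eqref{eq:II} holds for every law on $\R$. Also, $\varphi(\lambda)=1$.
\end{lemma}

\noindent\textbf{Proof:} The product $g(Z_0,\dots,Z_k)$ is the Lebesgue measure of the set of $t\in S$ for which each of the cells $[0,t_1],(t_1,t_2],\dots,(t_k,1]$ contains exactly one $Z_j$. For fixed $t$ this event has probability $(k+1)!\,\Pi(G(t_1),\dots,G(t_k))$, which gives \eqref{eq:I}.

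Now write $Z_j=Q(W_j)$ with $W_j$ i.i.d.\ uniform. Then $g(Z_0,\dots,Z_k)$ is the $(dQ)^k$ measure of the set of $u\in S$ whose cells each contain exactly one $W_j$. This gives \eqref{eq:II}. The last claim follows from \eqref{eq:dir}. \qed

\medskip
We record two other forms of $C_k$ and an example.

1) For $t\in\R^k$ let $I_t=(1(Y\le t_1),\dots,1(Y\le t_k))$. By \eqref{eq:det} and \eqref{eq:I},
\begin{equation}\label{eq:wilks}
C_k=1-\frac{\int E\det\Var(I_t\mid X)\,dF_2(t_1)\cdots dF_2(t_k)}{\int\det\Var(I_t)\,dF_2(t_1)\cdots dF_2(t_k)} .
\end{equation}
This is \eqref{eq:C} with the generalized variance in place of the variance. In particular $C_1=C$.

2) Sort the $k+1$ replicates together with $k$ independent draws from $F_2$. Then
\[
C_k=1-\binom{2k+1}{k}P[\text{the replicates and the independent draws alternate}] .
\]

3) Counting the integer sequences $1\le i_0\le t_1<i_1\le\dots\le t_k<i_k\le\ell$ gives
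\begin{equation}\label{eq:count}
\sum_{1\le i_0<\dots<i_k\le \ell}g(i_0,\dots,i_k)=\binom{\ell+k}{2k+1}.
\end{equation}
Take $\ell$ parallel segments, $Y=(X+N)/\ell$, with $X$ uniform on $(0,1)$ and $N$ independent and uniform on $\{0,\dots,\ell-1\}$. Then \eqref{eq:count} yields
\[
C_k=1-\prod_{j=1}^k\Big(1-\frac{j^2}{\ell^2}\Big).
\]
The sequence starts at $C=\ell^{-2}$ and first reaches 1 at $k=\ell$.

\subsection{An inequality for products of spacings}

For $k=1$ the next result is the classical bound of Gini's mean difference by $2/\sqrt3$ times the standard deviation; see Plackett (1947). From now on we write $w=w(u)=2u-1$.

\begin{theorem}\label{thm:ineq}
Let $Z_0,\dots,Z_k$ be i.i.d.\ with law $\mu$, quantile function $Q$, and $EZ_0^{2k}<\infty$. Then
\begin{equation}\label{eq:lin}
\varphi(\mu)^{1/k}\le 2(2k+1)\int_0^1w^{2k-1}Q(u)\,du ,
\end{equation}
and
\begin{equation}\label{eq:sharp}
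E\prod_{j=1}^k\big(Z_{(j)}-Z_{(j-1)}\big)\le\frac{2^k(k+1)!}{(2k+1)!}\sqrt{(2k+1)EZ_0^{2k}} .
\end{equation}
Equality holds in \eqref{eq:sharp} iff $\mu$ is uniform on an interval centred at 0, or is the point mass at 0.
\end{theorem}

The proof rests on the concavity of $\varphi^{1/k}$ as a function of $Q$. Let $e_k$ be the $k$th elementary symmetric polynomial. Marcus and Lopes (1957) proved that, for vectors $x,y$ with nonnegative entries,
\[
e_k(x+y)^{1/k}\ge e_k(x)^{1/k}+e_k(y)^{1/k}.
\]
For a positive semidefinite matrix $A$, let $e_k(A)$ be $e_k$ of its eigenvalues, which is also the sum of its principal minors of order $k$. The well known matrix version is
\begin{equation}\label{eq:ML}
e_k(A+B)^{1/k}\ge e_k(A)^{1/k}+e_k(B)^{1/k}.
\end{equation}
To see it, choose an orthonormal basis in which $A+B$ is diagonal, apply the vector inequality to the diagonals of $A$ and $B$, and bound each principal minor by the product of its diagonal entries.

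\medskip
\noindent\textbf{Proof of Theorem \ref{thm:ineq}:} For a finite measure $\nu$ on $[0,1]$ define
\[
\cE(\nu)=(2k+1)!\int_S\Pi\,d\nu^k=\frac{(2k+1)!}{k!}\int_{[0,1]^k}\det[u_i\wedge u_j-u_iu_j]\,d\nu^k(u).
\]
We claim that
\begin{equation}\label{eq:super}
\cE(\nu+\nu')^{1/k}\ge\cE(\nu)^{1/k}+\cE(\nu')^{1/k}.
\end{equation}
Suppose first that both measures are carried by a finite set $\{s_1,\dots,s_N\}$, $N\ge k$. Choose $x_1,\dots,x_N\in\R^N$ with $x_i^Tx_j=s_i\wedge s_j-s_is_j$. Put $\nu_i=\nu\{s_i\}$ and $A_\nu=\sum_i\nu_ix_ix_i^T$. This matrix has the same eigenvalues as $[\sqrt{\nu_i\nu_j}\,x_i^Tx_j]$, so $\cE(\nu)=(2k+1)!\,e_k(A_\nu)$. Since $A_\nu$ is linear in $\nu$, \eqref{eq:super} follows from \eqref{eq:ML}. The determinant is a continuous function of $u$, so the general case follows by weak approximation.

We have $\cE(\lambda)=1$ and $\cE(\lambda+\epsilon\nu)=1+\epsilon\int\rho\,d\nu+O(\epsilon^2)$. Here $\rho(u)$ is obtained by fixing the $i$th argument of $(2k+1)!\,\Pi$ at $u$, integrating out the others, and summing over $i$. By \eqref{eq:dir},
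\begin{equation}\label{eq:rho}
\rho(u)=(2k+1)!\sum_{i=1}^k\frac{u^{2i-1}}{(2i-1)!}\,\frac{(1-u)^{2k-2i+1}}{(2k-2i+1)!}=\frac{2k+1}{2}\,(1-w^{2k}).
\end{equation}
By \eqref{eq:super}, $\cE(\lambda+\epsilon\nu)^{1/k}\ge1+\epsilon\,\cE(\nu)^{1/k}$. Letting $\epsilon\downarrow0$ gives
\[
\cE(\nu)^{1/k}\le\frac1k\int\rho\,d\nu .
\]
If $\mu$ has bounded support, take $\nu=dQ$, so that $\cE(\nu)=\varphi(\mu)$ by \eqref{eq:II}. Integrate by parts, using $\rho(0)=\rho(1)=0$ and $\rho'=-2k(2k+1)w^{2k-1}$, to obtain \eqref{eq:lin}. In general, truncate $Q$ and use Fatou's lemma on the left and dominated convergence on the right.

Since $\int w^{2k}du=1/(2k+1)$, H\"older's inequality bounds the right side of \eqref{eq:lin} by $2\{(2k+1)EZ_0^{2k}\}^{1/(2k)}$. This proves \eqref{eq:sharp}. Equality forces $Q=cw$ for some $c\ge0$. For such $Q$, both sides of \eqref{eq:sharp} equal $(2c)^k/c_k$. \qed

\subsection{Properties A and B}

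\begin{theorem}\label{thm:AB}
Suppose $F_2$ is continuous. Then,
\begin{enumerate}[label=(\roman*)]
\item $0\le C_k\le1$, and $C_k=0$ iff $X$ and $Y$ are independent;
\item $K^{-1}C\le C_k\le KC$, where $K$ depends only on $k$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof:} (i) The upper bound holds because $g\ge0$. For a law $\mu$ on $[0,1]$ put $y=2Q-1$ and
\[
m=(2k+1)\int y^{2k}du,\qquad a=(2k+1)\int w^{2k-1}y\,du,\qquad J(\mu)=\frac{1+m}{2}-\varphi(\mu).
\]
The quantity $m=(2k+1)\int(2v-1)^{2k}d\mu(v)$ is linear in $\mu$. As $V$ is uniform, its value at $\mu_X$ has expectation 1. Hence
\begin{equation}\label{eq:EJ}
C_k=EJ(\mu_X).
\end{equation}
By \eqref{eq:lin}, $a\ge0$ and $\varphi(\mu)\le a^k$. By H\"older's inequality, $a^{2k}\le m$. Therefore
\begin{equation}\label{eq:J}
2J(\mu)\ge(1-a^k)^2+(m-a^{2k}),
\end{equation}
and both terms on the right are nonnegative. So $C_k\ge0$.

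Next we bound $J$ below by a distance from $\lambda$. We have
\[
a^{2k}-1-2k(a-1)=(a-1)^2\sum_{j=0}^{2k-2}(2k-1-j)a^j\le(2k-1)(1-a^k)^2 .
\]
Together with \eqref{eq:J}, this gives
\[
2(2k-1)J(\mu)\ge m-1-2k(a-1)=(2k+1)\int\big\{y^{2k}-w^{2k}-2kw^{2k-1}(y-w)\big\}du .
\]
Convexity of $x^k$ on $[0,\infty)$ gives $y^{2k}\ge w^{2k}+kw^{2k-2}(y^2-w^2)$. So the last integrand is at least $kw^{2k-2}(y-w)^2$, and in particular
\begin{equation}\label{eq:stab}
J(\mu)\ge\int_0^1w^{2k-2}\,(Q(u)-u)^2\,du .
\end{equation}
Thus $C_k=0$ forces $\mu_X=\lambda$ a.s., which is independence. The converse holds since $\varphi(\lambda)=1$.

(ii) Let $\Gamma(t)=G(t)-t$. By \eqref{eq:C}, $C$ is the expectation of $6\|\Gamma\|_2^2$ at $\mu=\mu_X$. In view of \eqref{eq:EJ} it is enough to prove
\begin{equation}\label{eq:two}
K^{-1}\|\Gamma\|_2^2\le J(\mu)\le K\|\Gamma\|_2^2 .
\end{equation}
The polynomial $\Pi$ is quadratic in each argument. Hence, for $t\in S$ and $|z_i|\le1$,
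\[
\Big|\Pi(t+z)-\Pi(t)-\sum_i\partial_i\Pi(t)z_i+\sum_i\Pi_i(t)z_i^2\Big|\le K\sum_{i<j}|z_iz_j| ,
\]
where $\Pi_i$ is $\Pi$ without the two factors that contain $t_i$. Put $z_i=\Gamma(t_i)$ and substitute in \eqref{eq:I}. The constant term contributes 1. Because $\Pi$ vanishes on the boundary of $S$, the linear term contributes
\[
\int\rho'\,\Gamma\,dt=-\int\rho\,d(\mu-\lambda)=\frac{m-1}{2}.
\]
The squares contribute $-\int b\,\Gamma^2dt$, where by \eqref{eq:dir}
\[
b(u)=(2k+1)!\sum_{i=1}^k\frac{u^{2i-2}}{(2i-2)!}\,\frac{(1-u)^{2k-2i}}{(2k-2i)!}=k(4k^2-1)(1+w^{2k-2})\ge3 .
\]
It follows that, for some $K_0\ge1$ depending only on $k$,
\begin{equation}\label{eq:quad}
\Big|J(\mu)-\int b\,\Gamma^2dt\Big|\le K_0\|\Gamma\|_1^2 .
\end{equation}
This gives the upper bound in \eqref{eq:two}.

For the lower bound, note that $\|\Gamma\|_p^p=\int|Q(u)-u|^pdu$ for $p=1,2$. Indeed, both sides equal the integral of $p|u-t|^{p-1}$ over the region between the graph of $G$ and the diagonal. Split $\int|Q(u)-u|\,du$ according as $|w|\le\epsilon$ or not. The Cauchy--Schwarz inequality and \eqref{eq:stab} give
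\[
\|\Gamma\|_1^2\le2\epsilon\|\Gamma\|_2^2+2\epsilon^{2-2k}J(\mu).
\]
With $\epsilon=1/K_0$, \eqref{eq:quad} now yields $J(\mu)\ge\|\Gamma\|_2^2-2K_0^{2k-1}J(\mu)$, and \eqref{eq:two} follows. \qed

\subsection{Discussion}

1) For $k=1$, $\varphi$ is concave in $\mu$ and Jensen's inequality gives $E\varphi(\mu_X)\le\varphi(\lambda)$. For $k\ge2$ no choice of kernel allows this argument. Suppose $q$ is bounded and symmetric, and $\Phi(\mu)=\int q\,d\mu^N$ vanishes on all laws with at most two support points. Then $q(v,s,\dots,s)=0$ for all $v,s$, so $\Phi((1-\epsilon)\delta_s+\epsilon\mu)=O(\epsilon^2)$. If $\Phi$ were concave this would be at least $\epsilon\Phi(\mu)$, and $\Phi$ would be nowhere positive.

2) Continuity of $F_2$ cannot be dropped. Let $Y$ take three values, with conditional probabilities $(1,0,0)$ or $(\frac12,\frac14,\frac14)$, each for half of the $X$'s. For $k=2$ the right side of \eqref{eq:wilks} is $1-\frac{1/64}{3/256}=-\frac13$.

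3) $C_k$ need not increase with $k$. On a set of $X$'s of probability $\epsilon$, let $Y$ be a function of $X$ that is uniform on $[\frac14,\frac34]$. Elsewhere give $Y$ the fixed law that makes its marginal uniform. By \eqref{eq:EJ} and \eqref{eq:two}, $C_k=\frac\epsilon2(1+4^{-k})+O(\epsilon^2)$.

\section{Multivalued functional dependence}

\subsection{Property C$_k$}

Let
\[
\Delta_j(X)=\inf_{a_1,\dots,a_j}\int\min_{i\le j}|v-a_i|\,d\mu_X(v).
\]
This is the least mean error in predicting $V$ from $X$ when $j$ guesses are allowed and only the best is scored. The second part of the next theorem gives a meaning to values of $C_k$ near 1. It was suggested by the volume sampling bound of Deshpande, Rademacher, Vempala and Wang (2006).

\begin{theorem}\label{thm:Ck}
Suppose $F_2$ is continuous. Then,
\begin{enumerate}[label=(\roman*)]
\item $C_k=1$ iff $Y$ is a $k$-valued function of $X$;
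\item $\displaystyle 2^{-k}c_k\,E\prod_{j=1}^k\Delta_j(X)\ \le\ 1-C_k\ \le\ (2k+1)!\,E\prod_{j=1}^k\Delta_j(X)$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof:} (i) If $Y$ is $k$-valued, two of the $k+1$ replicates coincide and $g(\bV)=0$ a.s.

Conversely, if $\mu$ has $k+1$ distinct support points, the $Z_j$ fall in disjoint neighbourhoods of them with positive probability, and $\varphi(\mu)>0$. So $C_k=1$ implies that a.s.\ $\mu_X$ has at most $k$ support points. These can be listed measurably. With $G_x$ the cdf of $\mu_x$, let
\[
f_1(x)=\inf\{v:G_x(v)>0\},\qquad f_{j+1}(x)=\inf\{v:G_x(v)>G_x(f_j(x))\},
\]
and take $f_{j+1}(x)=f_j(x)$ if the set is empty. Since $Y=F_2^{-1}(V)$ a.s., we may take $h_j=F_2^{-1}\circ f_j$.

(ii) Fix $\mu=\mu_X$. Let $p_j=Eg(Z_0,\dots,Z_j)$ be the expected product of the $j$ gaps of $j+1$ observations from $\mu$, with $p_0=1$. It suffices to show that
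\begin{equation}\label{eq:rec}
\tfrac12\Delta_j\,p_{j-1}\le p_j\le(j+1)\Delta_j\,p_{j-1}.
\end{equation}
Inserting a point $z$ in a gap $(s,t)$ multiplies $g$ by $(z-s)(t-z)/(t-s)$. Inserting it outside the range multiplies $g$ by its distance to the nearest point. In all cases
\[
g(z_0,\dots,z_j)\ge\tfrac12\,g(z_0,\dots,z_{j-1})\min_{i<j}|z_j-z_i| .
\]
Integrating first over $z_j$ gives the lower bound.

For the upper bound, fix $a_1,\dots,a_j$ and let $d(z)=\min_i|z-a_i|$. Among $j+1$ ordered points, two consecutive ones $z,z'$ have a common nearest $a_i$, so $|z-z'|\le d(z)+d(z')$. Deleting either of them removes the factor $|z-z'|$ from $g$ and decreases no other factor. Hence
\[
g(z_0,\dots,z_j)\le\sum_{i=0}^jd(z_i)\,g\big((z_l)_{l\ne i}\big).
\]
Integrate, and take the infimum over $a_1,\dots,a_j$. \qed

\subsection{Fewer replicates do not suffice}

The next result shows that the number of replicates in \eqref{eq:Ck} cannot be lowered, and that $g$ is the only kernel of lowest degree.

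\begin{theorem}\label{thm:min}
\begin{enumerate}[label=(\roman*)]
\item There are two distributions on $\R^2$ with continuous marginals under which $(Y^{(1)},\dots,Y^{(k)})$ has the same law, while $Y$ is a $k$-valued function of $X$ under one and not under the other. So no function of the law of $k$ replicates has property C$_k$.
\item Let $q\ge0$ be symmetric on $[0,1]^{k+1}$ and a polynomial of degree at most $k$ on $\{v_0\le\dots\le v_k\}$. If $1-Eq(\bV)$ is 0 under $H$ and is 1 whenever $Y$ is $k$-valued, then $q=c_kg$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof:} (i) Choose a nonempty set $A\subset\{0,\dots,k\}$ with probability proportional to $|A|^k$, among the sets of even size in the first model and among those of odd size in the second. Let $T$ be independent and uniform on $(0,1)$. Number the subsets by distinct integers, and let $X$ be $T$ plus the number of $A$. Then $X$ is continuously distributed and determines $(A,T)$. Given $X$, let $N$ be uniform on $A$ and $Y=N+T$.

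The full set, of size $k+1$, has positive probability in exactly one model. So $Y$ is $k$-valued in exactly one.

Let $(j_1,\dots,j_k)$ have $p$ distinct entries. The probability that $k$ replicates of $N$ take these values is proportional to the number of sets of the prescribed parity that contain them. Since $p\le k$, this number is $2^{k-p}$ for either parity. The replicates of $N$ are independent of $T$, so the two laws agree.

(ii) Let $X$ be uniform. Split its binary digits into $k$ subsequences to get independent uniform variables $h_1(X),\dots,h_k(X)$, and let $Y$ be one of them chosen at random. The support of the ordered vector $\bV$ contains each face $\{v_{j-1}=v_j\}$ of the ordered simplex. As $q\ge0$ and $Eq(\bV)=0$, the polynomial vanishes on these faces. It is therefore divisible by $\prod_j(v_j-v_{j-1})$, and by its degree is a constant multiple of this product. The value under $H$ fixes the constant. \qed

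\medskip
\noindent\textbf{Remark:} With $k=2$, part (i) shows that $C$, $R$ and all other parameters of two replicates, even taken together, cannot decide whether $Y$ is 2-valued.

\subsection{Vector responses}

Let $Y\in\R^p$ have no atoms. If $Y'$ is an independent copy, $P[\theta^T(Y-Y')=0]$ integrates to 0 over the unit sphere. So $\theta^TY$ is continuously distributed for almost every $\theta$, and we may average $C_k(X,\theta^TY)$ over the sphere.

The average again has properties A, B and C$_k$. For B, independence of $X$ and $\theta^TY$ for almost every $\theta$ gives independence of $X$ and $Y$, by continuity of characteristic functions. For C$_k$, any $k+1$ distinct support points of a conditional law have distinct projections for almost every $\theta$, and Fubini's theorem applies.

\subsection{Estimation}

We return to real $X$ and $Y$ with continuous marginals. Let $U_i=F_1(X_i)$ and $V_i=F_2(Y_i)$. Let $U_{(1)}<\dots<U_{(n)}$ be the ordered $U_i$, let $V_{[i]}$ be the $V$ paired with $U_{(i)}$, and put $\bV_i=(V_{[i]},\dots,V_{[i+k]})$. Write $\mu_u$ for the law of $V$ given $U=u$, and $Q_u$ for its quantile function. Given the $U$'s, the $V_{[i]}$ are independent with laws $\mu_{U_{(i)}}$.

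The cost of treating neighbours as replicates is measured by
\[
d_i=\int_0^1|Q_{U_{(i+1)}}(s)-Q_{U_{(i)}}(s)|\,ds,\qquad\omega_n=\frac1n\sum_{i=1}^{n-1}d_i .
\]
Under $H$, $\omega_n=0$. If $u\mapsto Q_u$ has bounded variation in $L_1$, then $\omega_n=O(1/n)$. The following lemma, proved in Appendix A, needs no such condition. Its second part plays the role of Theorem 3.1 of Bickel (2022).

\begin{lemma}\label{lem:lln}
We have $\omega_n\to0$ a.s.\ and $E\omega_n\to0$. For every continuous $q$ on $[0,1]^{k+1}$,
\[
\frac1{n-k}\sum_{i=1}^{n-k}q(\bV_i)\to Eq(\bV)\quad a.s.
\]
\end{lemma}

\begin{theorem}\label{thm:est}
For every $F$ with continuous marginals,
\begin{enumerate}[label=(\roman*)]
\item $\hat C_{n,k}\to C_k$ a.s., and $E|\hat C_{n,k}-C_k|\le K(n^{-1/2}+E\omega_n)$;
\item there are constants $b_n$ with $|b_n|\le KE\omega_n$ such that
\[
\sqrt n\,(\hat C_{n,k}-C_k-b_n)\stackrel{d}{\longrightarrow}N(0,\sigma_k^2(F)),
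\]
where $\sigma_k^2(F)\ge0$ is given in \eqref{eq:sigmaF}.
\end{enumerate}
\end{theorem}

The proof is in Appendix B. For $k=1$, consistency is due to Chatterjee (2021), and asymptotic normality under general dependence to Lin and Han (2022) and Kroll (2024).

On a curve the convergence to 1 is fast enough to count the branches. Let $\kappa$ be the least $k$ for which $Y$ is $k$-valued, and
\[
\hat\kappa_n=\min\{k<n:\hat C_{n,k}\ge1-n^{-1/2}\}.
\]
Both are infinite if there is no such $k$.

\begin{proposition}
\begin{enumerate}[label=(\roman*)]
\item Suppose $Y\in\{h_1(X),\dots,h_k(X)\}$ a.s., and for each $j$ the line splits into at most $p$ intervals on which $h_j$ is monotone. Then, a.s., for all $n>k$,
\[
1-\hat C_{n,k}\le\frac{2pk^2c_k}{n-k}.
\]
\item If $\kappa<\infty$ and the $\kappa$ branches can be chosen as in (i), then a.s.\ $\hat\kappa_n=\kappa$ for all large $n$. If $\kappa=\infty$, then $\hat\kappa_n\to\infty$ a.s.
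\end{enumerate}
\end{proposition}

\noindent\textbf{Proof:} Let $\hat F_2$ be the empirical cdf of the $Y_i$. Each $\hat F_2\circ h_j$ has total variation at most $2p$. Two of any $k+1$ observations lie on the same branch, and on $[0,1]^{k+1}$ the function $g$ is at most the smallest gap. So $g(r_i/n,\dots,r_{i+k}/n)$ is at most the sum over $j$ of the variation of $\hat F_2\circ h_j$ on $[X_{(i)},X_{(i+k)}]$. Each interval $[X_{(l)},X_{(l+1)}]$ is used for at most $k$ values of $i$, and (i) follows.

For (ii), apply (i) with $k=\kappa$, and note that $\hat C_{n,k}\to C_k<1$ a.s.\ for each $k<\kappa$. \qed

\medskip
\noindent\textbf{Remark:} The branches may cross or merge, and nothing is assumed about how their probabilities vary with $X$.

\section{Local power and a combined measure}

Under $H$ the ranks form a uniform random permutation. So $\hat C_{n,k}$ is distribution free, and its mean is exactly 0 by \eqref{eq:count} with $\ell=n$. Let $\psi=c_kg$ and, for $W_0,\dots,W_k$ i.i.d.\ uniform, put
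\[
\psi_j=E[\psi(W_0,\dots,W_k)\mid W_0,\dots,W_{j-1}],\qquad\zeta_j=\Var\,\psi_j,\qquad j=1,\dots,k+1 .
\]

\begin{theorem}\label{thm:null}
Under $H$, $\sqrt n\,\hat C_{n,k}\stackrel{d}{\longrightarrow}N(0,\sigma_k^2)$, where
\begin{equation}\label{eq:sigma}
\sigma_k^2=\zeta_{k+1}+2\sum_{j=1}^k\zeta_j-\frac{k^2}{4k+1}>0 .
\end{equation}
In particular $\sigma_1^2=2/5$ and $\sigma_2^2=89/81$. The same limit holds under $\theta_n=t/\sqrt n$ in any family of densities that satisfies $H$ at $\theta=0$ and is quadratic mean differentiable there.
\end{theorem}

The proof is in Appendix C. Thus $\hat C_{n,k}$ has no power against such contiguous alternatives, as was found for $\hat C_n$ by Shi, Drton and Han (2022) and Cao and Bickel (2020).

Further from $H$, the passage from $k=1$ to larger $k$ costs nothing in rate. Consider any sequence $F_n$ with continuous marginals for which $E\omega_n=O(n^{-1/2})$ and $\sqrt n\,C(F_n)\to\infty$. By Theorems \ref{thm:AB}(ii) and \ref{thm:est}(i), $\sqrt n\,\hat C_{n,k}\to\infty$ in probability, so the power tends to 1. The condition $\sqrt n\,C(F_n)\to\infty$ is the threshold that Auddy, Deb and Nandy (2024) obtained for $\hat C_n$.

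Local power can be restored by the decoupling of Bickel (2022, Section 4), which we use in a continuous form. Let
\[
T_{BKR}=\iint(F(x,y)-F_1(x)F_2(y))^2\,dF_1(x)\,dF_2(y)
\]
be the parameter of Blum, Kiefer and Rosenblatt (1961), and $\hat T_{BKR}\ge0$ its plug in estimate. This parameter is at most $1/16$, and is 0 iff $H$ holds. Define
\[
D_k=\max\{T_{BKR},\,2C_k-1\},\qquad\hat D_{n,k}=\max\{\hat T_{BKR},\,2\hat C_{n,k}-1\}.
\]
By Theorems \ref{thm:AB}, \ref{thm:Ck} and \ref{thm:est}, $D_k$ has properties A, B and C$_k$, and $\hat D_{n,k}\to D_k$ a.s.\ for every $F$ with continuous marginals. Under $H$, and hence under contiguous alternatives, $\hat D_{n,k}=\hat T_{BKR}$ with probability tending to 1. So $\hat D_{n,k}$ identifies $k$-valued dependence and has the local power of the Blum--Kiefer--Rosenblatt test.

\medskip
\noindent\textbf{Discussion:} We have not found the best constants in Theorem \ref{thm:AB}(ii). Responses with atoms are also left open, and Section 2.4 shows that \eqref{eq:wilks} would have to be modified for them.

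\appendix

\section{Proof of Lemma \ref{lem:lln}}

Fix $\epsilon>0$. There is a function $Q^*_u(s)$ with values in $[0,1]$, constant in $u$ on each of $N$ intervals, such that $\iint|Q_u(s)-Q_u^*(s)|\,ds\,du<\epsilon$. By the triangle inequality,
\[
\omega_n\le\frac Nn+\frac2n\sum_{i=1}^n\|Q_{U_i}-Q^*_{U_i}\|_1 .
\]
The strong law gives $\limsup\omega_n\le2\epsilon$ a.s. So $\omega_n\to0$ a.s., and $E\omega_n\to0$ because $\omega_n\le1$.

Let $f$ on $[0,1]^{j+1}$ be $L$-Lipschitz in each argument, and put
\[
\bar f(u_0,\dots,u_j)=\int f\,d\mu_{u_0}\cdots d\mu_{u_j}=Ef\big(Q_{u_0}(W_0),\dots,Q_{u_j}(W_j)\big).
\]
The second expression shows that
\begin{equation}\label{eq:lip}
|\bar f(U_{(i)},\dots,U_{(i+j)})-\bar f(U_{(i)},\dots,U_{(i)})|\le Lj\,(d_i+\dots+d_{i+j-1}).
\end{equation}

By uniform approximation we may take $q$ to be $L$-Lipschitz in each argument. Let $q^*(u)=\bar q(u,\dots,u)$, so that $Eq^*(U)=Eq(\bV)$. Write
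\begin{equation}\label{eq:dec}
\sum_{i=1}^{n-k}q(\bV_i)=A_n+B_n+\sum_{i=1}^nq^*(U_i)+O(1),
\end{equation}
where
\begin{align*}
A_n&=\sum_{i=1}^{n-k}\big\{q(\bV_i)-\bar q(U_{(i)},\dots,U_{(i+k)})\big\},\\
B_n&=\sum_{i=1}^{n-k}\big\{\bar q(U_{(i)},\dots,U_{(i+k)})-q^*(U_{(i)})\big\},
\end{align*}
and the last term is at most $k\|q\|_\infty$ in absolute value.

Given the $U$'s, $A_n$ splits into $k+1$ sums of independent, bounded, centred variables. Hoeffding's inequality and the Borel--Cantelli lemma give $A_n/n\to0$ a.s. By \eqref{eq:lip}, $|B_n|\le Lk^2n\omega_n$. The strong law applied to the remaining sum finishes the proof. \qed

\section{Proof of Theorem \ref{thm:est}}

Let $\hat G$ be the empirical cdf of the $V_i$ and $E_n(v)=\sqrt n(\hat G(v)-v)$. Then $r_i/n=\hat G(V_{[i]})$, and
\begin{equation}\label{eq:norm}
1-\hat C_{n,k}=\frac{c_k}{n-k}\sum_{i=1}^{n-k}g\big(\hat G(V_{[i]}),\dots,\hat G(V_{[i+k]})\big)+O(1/n),
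\end{equation}
with an error at most $K/n$ in absolute value.

(i) On $[0,1]^{k+1}$, $g$ is 1-Lipschitz in each argument. So removing $\hat G$ from \eqref{eq:norm} costs at most $Kn^{-1/2}\|E_n\|_\infty$. The Glivenko--Cantelli theorem and Lemma \ref{lem:lln} give a.s.\ convergence. The bound on the mean error follows from \eqref{eq:dec} with $q=g$, since $E\|E_n\|_\infty\le K$, $EA_n^2\le Kn$, $|B_n|\le k^2n\omega_n$ and $\Var\,q^*(U)\le1$.

(ii) We first linearize in $\hat G$. For a bounded Borel function $e$, let
\[
\dot g(v;e)=\sum_{j=1}^k\big\{e(v_{(j)})-e(v_{(j-1)})\big\}\prod_{l\ne j}\big(v_{(l)}-v_{(l-1)}\big),
\]
and define
\[
\Lambda_n(e)=\frac1{n-k}\sum_{i=1}^{n-k}\dot g(\bV_i;e),\qquad\Lambda(e)=E\dot g(\bV;e).
\]
Both are linear in $e$ and bounded by $2k\|e\|_\infty$. As $\hat G$ preserves order, we can expand the product in \eqref{eq:norm} to get
\[
1-\hat C_{n,k}=\frac{c_k}{n-k}\sum_{i=1}^{n-k}g(\bV_i)+\frac{c_k}{\sqrt n}\,\Lambda_n(E_n)+O_p(1/n).
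\]

We claim that $(\Lambda_n-\Lambda)(E_n)=o_p(1)$. For continuous $e$, the function $\dot g(\cdot\,;e)$ is continuous, so $\Lambda_n(e)\to\Lambda(e)$ a.s.\ by Lemma \ref{lem:lln}. Let $E_n^N$ interpolate $E_n$ linearly between the points $j/N$. It is a combination of $N+1$ fixed continuous functions with $O_p(1)$ coefficients, so $(\Lambda_n-\Lambda)(E_n^N)=o_p(1)$. By asymptotic equicontinuity of the uniform empirical process, $\|E_n-E_n^N\|_\infty\to0$ in probability as $n\to\infty$ and then $N\to\infty$. This proves the claim.

By linearity, $\Lambda(E_n)=n^{-1/2}\sum_{i=1}^n\{\eta(V_i)-E\eta(V)\}$, where
\[
\eta(t)=\Lambda(1_{[t,1]}).
\]
The variable $\dot g(\bV;1_{[t,1]})$ lies in $[0,1]$ and changes only when $t$ crosses some $V^{(j)}$. Each $V^{(j)}$ is marginally uniform, so $\eta$ is $(k+1)$-Lipschitz. Hence
\[
q(v_0,\dots,v_k)=c_k\{g(v_0,\dots,v_k)+\eta(v_0)\}
\]
is bounded and Lipschitz, with constants depending only on $k$, and
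\begin{equation}\label{eq:rep}
C_k-\hat C_{n,k}=\frac1n\sum_{i=1}^{n-k}\{q(\bV_i)-Eq(\bV)\}+o_p(n^{-1/2}).
\end{equation}

Apply \eqref{eq:dec} to this $q$. The term $B_n$ is a function of $U_1,\dots,U_n$. Deleting $U_{(j)}$ from the sample removes at most $k+1$ of its summands and creates at most $k$. All of these involve only $U_{(j-k)},\dots,U_{(j+k)}$. By \eqref{eq:lip} and the triangle inequality, $B_n$ changes by at most $K\sum_{|l-j|\le k}d_l$. The Efron--Stein inequality bounds the variance by the expected sum of the squares of these changes. Since $d_l\le1$,
\[
\Var\,B_n\le KE\sum_ld_l^2\le KnE\omega_n=o(n).
\]
So $B_n$ may be replaced by its mean. We set $b_n=-EB_n/n$, and $|b_n|\le KE\omega_n$.

For $0\le l\le k$ let
\[
\gamma_l(U)=\Cov\big(q(V^{(0)},\dots,V^{(k)}),\,q(V^{(l)},\dots,V^{(l+k)})\mid U\big).
\]
Apply \eqref{eq:lip} to each of the three conditional expectations that make up the covariance of $q(\bV_i)$ and $q(\bV_{i+l})$ given the $U$'s. This gives
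\[
\frac1n\Var(A_n\mid U_1,\dots,U_n)=\frac1n\sum_{i=1}^n\Big\{\gamma_0(U_i)+2\sum_{l=1}^k\gamma_l(U_i)\Big\}+O\Big(\omega_n+\frac1n\Big),
\]
which converges a.s.\ to a constant $s^2$.

We use the following form of the central limit theorem of Orey (1958). If a row of $n$ centred, uniformly bounded, $k$-dependent variables has a sum with variance $ns^2+o(n)$, then this sum divided by $\sqrt n$ tends in law to $N(0,s^2)$. It applies to $A_n$ conditionally, for almost every sequence of $U$'s. The conditional limit does not depend on the $U$'s, so $A_n/\sqrt n$ is asymptotically independent of $n^{-1/2}\sum_i\{q^*(U_i)-Eq^*(U)\}$. Part (ii) follows, with
\begin{equation}\label{eq:sigmaF}
\sigma_k^2(F)=E\Big\{\gamma_0(U)+2\sum_{l=1}^k\gamma_l(U)\Big\}+\Var\,q^*(U).
\end{equation}
\qed

\section{Proof of Theorem \ref{thm:null}}

Under $H$ the $V_{[i]}$ are i.i.d.\ uniform and independent of the $U$'s. Label the order statistics of $2k+1$ independent uniform variables as $v_0<t_1<v_1<\dots<t_k<v_k$. The $v$'s have joint density $(2k+1)!\,g(v)$, and the $t$'s have joint density $(2k+1)!\,\Pi(t)$. The sum of the marginal densities of the $v_j$ is $(k+1)\psi_1$. The sum for the $t_j$ is $c_k\eta$, and it is also the function $\rho$ of \eqref{eq:rho}. All $2k+1$ densities add to $2k+1$. Therefore
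\[
(k+1)\psi_1=2k+1-c_k\eta=\frac{2k+1}{2}(1+w^{2k}),\qquad(k+1)^2\zeta_1=\frac{k^2}{4k+1}.
\]
Let $\tilde\psi(v)=\psi(v)-1-\sum_{j=0}^k\{\psi_1(v_j)-1\}$. Then \eqref{eq:rep} becomes
\begin{equation}\label{eq:nullrep}
\sqrt n\,\hat C_{n,k}=-\frac1{\sqrt n}\sum_{i=1}^{n-k}\tilde\psi(\bV_i)+o_p(1).
\end{equation}
Two summands that share $j$ arguments have covariance
\[
\Var\,E[\tilde\psi(W_0,\dots,W_k)\mid W_0,\dots,W_{j-1}]=\zeta_j-j\zeta_1\ge0 .
\]
Summing these and applying Orey's theorem gives the limit \eqref{eq:sigma}. The variance is positive because $\tilde\psi$ is continuous and $\tilde\psi(\frac12,\dots,\frac12)=-\frac12$.

For $k=1$, $\zeta_1=1/20$ and $\zeta_2=1/2$, which gives Chatterjee's $2/5$. For $k=2$, let $s_0,s_1,s_2$ be the lengths of the three intervals into which $W_0,W_1$ cut $[0,1]$. Then $\psi_2=10s_1(s_0^2+s_2^2+s_1^2/3)$. By \eqref{eq:dir}, $E\psi_2^2=80/63$ and $E\psi^2=40/21$. So
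\[
\sigma_2^2=\frac{19}{21}+2\Big(\frac4{81}+\frac{17}{63}\Big)-\frac49=\frac{89}{81}.
\]

Finally, let $l(U,V)$ be the score at $\theta=0$, and $l_1(u)=\int l(u,v)\,dv$. Suppose first that $l$ is bounded. The conditional mean of $\tilde\psi$ given any one argument is 0. So, given the $U$'s, the sum in \eqref{eq:nullrep} is uncorrelated with
\[
\sum_{i=1}^n\{l(U_{(i)},V_{[i]})-l_1(U_{(i)})\}.
\]
The conditional variance of the latter sum, divided by $n$, converges a.s.\ by the strong law. Apply Orey's theorem conditionally to linear combinations of the two sums, and the ordinary central limit theorem to $\sum_il_1(U_i)$. It follows that $\sqrt n\,\hat C_{n,k}$ and $n^{-1/2}\sum_il(U_i,V_i)$ are asymptotically jointly normal and independent. Approximation in $L_2$ by bounded centred functions extends this to every square integrable score. Le Cam's third lemma (van der Vaart, 1998, Theorem 7.2 and Example 6.7) then shows that the limit law is unchanged under $\theta_n$. \qed

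\end{document}
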